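# Per-Device Hold Times in Linear Swing Networks With Switching Inertia: A Sharp Linear Threshold and an Exponential Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear, lossless swing networks in which $N$ distributed energy assets (DEAs) switch their inertia and damping. Each DEA holds a mode for at least $T$ seconds, and the state is continuous at switches. The inertia of a DEA varies by at most a factor $\rho$, and every damping-to-inertia ratio is at least $\gamma$. We determine how large $T$ must be. Under tight coupling the threshold is exactly $N\ln\rho/(2\gamma)$. Above it, every network with a stable aggregated model is stable and tracks that model for all time, once its lines are strong enough. Below it, there is a network that is unstable for all sufficiently strong lines, whichever fixed linear controller is attached. Without tight coupling, the worst-case hold time is exponential in $N$. For uniform damping, no controller, and a polynomially bounded spread of inertias, it equals $\rho^{N/4+o(N)}$. By contrast, under primary control and with the damping-to-inertia ratios of the DEAs bounded above, a timer shared by all DEAs needs a dwell time that depends on neither $N$ nor the network.

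---

Inverter-interfaced DEAs now supply part of the inertia and damping of the power grid. Protection actions, derating and cyber-attacks change these parameters abruptly, and they move the equilibrium at the same time. The natural safeguard is to make each device wait before it changes mode again.

Abdelgalil et al. [1] model such a grid as a switched affine system with distinct equilibria. Building on [2], they compute the $\Omega$-limit set approached under slow switching, and they prove input-to-state stability (ISS) under an average dwell time. Their analysis aggregates all buses into one frequency, and it restricts the joint switching signal by a timer rate that depends on the system. Weakly coupled areas are left open. Yet the reconnection rules that motivate their timer act on each device separately. This raises two questions. How long must each device wait? When does the aggregated model describe the network?

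Dwell-time theory [3, 4] gives a sufficient waiting time for each fixed system with Hurwitz modes, in terms of its Lyapunov matrices. It has been developed for affine systems [5], grids with variable inertia [6], and differential-algebraic grid models with switching loads [7]. Scale-free stability conditions [8] and justifications of aggregation [9, 10] assume constant inertia. The closest network-independent result is that of Kasis, Timotheou and Polycarpou [11]. They prove local stability on every topology when each inertia is Lipschitz and grows more slowly than twice a local passivity index. They also show that varying one inertia can destabilize a grid. Their stability condition excludes upward jumps, however rare.

Parametric resonance in oscillator networks [12] and amplification by travelling modulations [13] are also well studied. Our constructions combine two classical effects, the pumping of a swing and the exchange of energy by beats, in such a way that each oscillator is switched only rarely.

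We make the following contributions, all for the linear lossless model of Section 2.

*(i)* We find the exact worst-case hold time, $N\ln\rho/(2\gamma)$, beyond which a stable aggregated model is valid for tightly coupled networks. Heterogeneous buses and arbitrary fixed linear controllers are allowed.

*(ii)* We show that no hold time independent of $N$ suffices, even with identical DEAs and line data that do not depend on $N$.

*(iii)* We show that over all networks the required hold time is exponential in $N$. We find the exact exponent for uniform damping, no controller, and a polynomial spread of inertias. The mechanism is that rare switches can reverse the mean droop of an area.

*(iv)* Under primary control and bounded DEA damping-to-inertia ratios, we give an explicit dwell time for a shared timer that is valid on every network.

To our knowledge, these are the first sharp bounds on per-device hold times for power networks. Section 1 contains preliminaries, Section 2 the model, and Section 3 the results and proofs. Section 4 concludes.

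## 1. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual vector norms, and $|v|_P^2=v^\top Pv$. The vector of ones is $\mathbf 1$, and $e_j$ is a coordinate vector. A switching signal $q=(q_1,\dots,q_N)$ has right-continuous, piecewise constant components with finitely many values.

**Definition 1 (Hold time).** We write $q\in\mathcal S_T$ if consecutive switches of each $q_i$ are at least $T$ apart.

Such a signal has average dwell time $T/N$ and chatter bound $N$.

**Definition 2.** The system $\dot z=A_qz+B_qu$ is *$T$-stable* if there are $C,c>0$ such that, for $u=0$ and all $q\in\mathcal S_T$,
$$|z(t)|\le Ce^{-c(t-s)}|z(s)|,\qquad t\ge s.$$
It is *$T$-unstable* if some periodic $q\in\mathcal S_T$ has a Floquet multiplier of modulus greater than one.

By variation of constants, a $T$-stable system is ISS with respect to $u$. In a $T$-unstable system, almost every solution under the destabilizing signal is unbounded, whatever the input. In particular, no compact set attracts these solutions.

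We need a standard averaging estimate with explicit uniformity. Its proof is in the Appendix.

**Lemma 1.** *Let $S$ be skew-adjoint, with spectral projections $P_\lambda$, and let $\bar R=\sum_\lambda P_\lambda RP_\lambda$. For $0<\varepsilon\le1$ and $0\le t\le H$,*
$$\big|e^{t(S/\varepsilon+R)}-e^{tS/\varepsilon}e^{t\bar R}\big|\le C\varepsilon .$$
*The constant depends only on $H$, a bound on $|R|$, the number of distinct eigenvalues of $S$, and their minimal separation.*

## 2. Problem Formulation

### 2.1 Power Transmission System Model

Consider a connected network with $n$ buses and susceptance Laplacian $L$. Each bus hosts a conventional generator (CG) or a DEA. With DC power flows,
$$
\begin{aligned}
\dot\theta&=\omega,\\
M_q\dot\omega&=-D_q\omega-L\theta+C_c\eta+Bu,\\
\dot\eta&=A_c\eta+B_c\omega+H_cu .
\end{aligned}\tag{1}
$$
The inertia and damping matrices $M_q,D_q$ are diagonal, and their entries at DEA $i$ depend only on $q_i$. The input $u$ collects set points and net loads, including the switching loads that move the equilibrium. The state $\eta$ describes any fixed linear controller, such as the governors and secondary controller of [1]. Angles are taken modulo a common shift. As in [1], the state is continuous at switches.

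**Assumption 1.** At most $N$ buses switch. In every mode, $M_i>0$ and $D_i\ge\gamma M_i$ at every bus, where $\gamma>0$. Any two inertia values of the same bus differ by at most a factor $\rho>1$.

Damping is *uniform* if $D_q=\gamma M_q$ in every mode. There is *no controller* if $\eta$ is absent. The grid has *primary control* if, for $u=0$,
$$\tau\dot\eta=-\eta-C_c^\top\omega,\tag{2}$$
with $\tau$ positive and diagonal. This is the first-order turbine model of [1], with each mechanical power divided by the square root of its governor gain.

### 2.2 Aggregated Model

Let $M_{\rm eff}=\operatorname{tr}M_q$ and $D_{\rm net}=\operatorname{tr}D_q$. Imposing a common frequency gives the model studied in [1]:
$$
M_{\rm eff}\dot{\bar\omega}=-D_{\rm net}\bar\omega+\mathbf 1^\top(C_c\bar\eta+Bu),\qquad
\dot{\bar\eta}=A_c\bar\eta+B_c\mathbf 1\bar\omega+H_cu.\tag{3}
$$
If its modes are Hurwitz, (3) is $T$-stable for all large $T$ by [4]. With no controller, it is stable under arbitrary switching.

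## 3. Main Results

### 3.1 Tightly Coupled Networks

Aggregation is meant for negligible electrical distances. We therefore replace $L$ by $\kappa L$ and take $\kappa$ large. Set
$$z=((\kappa L)^{1/2}\theta,\omega,\eta),\qquad \bar z=(0,\bar\omega\mathbf 1,\bar\eta),\qquad
\|u\|_*=\sup_t|u(t)|+\sup_t\operatorname{Var}_{[t,t+1]}u .$$

**Theorem 1.** *Let $T_N=\dfrac{N\ln\rho}{2\gamma}$.*

*(a) Let Assumption 1 hold, let $T>T_N$, and let (3) be $T$-stable. There are $\kappa^*,C,c>0$ such that, for all $\kappa\ge\kappa^*$, system (1) is $T$-stable and*
$$|z(t)-\bar z(t)|\le Ce^{-ct}|z(0)-\bar z(0)|+C\kappa^{-1/2}\big(|\bar z(0)|+\|u\|_*\big)\tag{4}$$
*for all $t\ge0$, all $q\in\mathcal S_T$, and all inputs with $\|u\|_*<\infty$.*

*(b) Let $0<T<T_N$. There is a network with one CG, $N$ identical two-mode DEAs and uniform damping, satisfying Assumption 1, with the following property. For every fixed controller, (1) is $T$-unstable for all sufficiently large $\kappa$.*

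**Example 1.** Take $\rho=2$ and $\gamma=1/30\ \mathrm s^{-1}$. Then $T_N\approx10.4\,N$ seconds. A five-minute hold time is above the threshold for $N\le28$ and below it for $N\ge29$.

**Remark 1.** The norm $\|u\|_*$ allows load steps with a hold time as well as Lipschitz load variations. By (4), any set that attracts the aggregated trajectories, such as a neighborhood of the $\Omega$-limit set of [1], also attracts the network trajectories up to an error $O(\kappa^{-1/2})$. Below $T_N$ this transfer can fail completely.

**Proof of Theorem 1(a).** The state space is $Z=\mathbf 1^\perp\times\mathbb R^n\times\mathbb R^{\dim\eta}$. For $z=(x,\omega,\eta)$, write (1) as $\dot z=(\sqrt\kappa S_q+R_q)z+B_qu$, where
$$S_qz=(L^{1/2}\omega,\,-M_q^{-1}L^{1/2}x,\,0).$$
The map $S_q$ is skew-adjoint for the squared norm $|x|^2+|\omega|_{M_q}^2+|\eta|^2$. Its kernel $Z_0=\{(0,c\mathbf 1,\eta)\}$ does not depend on $q$. Let $\Pi_q$ be the orthogonal projection onto $Z_0$. Then (3) reads $\dot{\bar z}=\Pi_q(R_q\bar z+B_qu)$.

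We first study the averaged system
$$\dot z=(\sqrt\kappa S_q+\bar R_q)z,\tag{5}$$
whose generator commutes with $\Pi_q$. An eigenvector of $S_q$ with nonzero eigenvalue has $\eta=0$ and $x^*x=\omega^*M_q\omega$. For such a vector,
$$\operatorname{Re}\langle R_qz,z\rangle=-\omega^*D_q\omega\le-\tfrac\gamma2\langle z,z\rangle.\tag{6}$$
Hence the distance $d$ from $z$ to $Z_0$, given by
$$d^2=|x|^2+\min_c|\omega-c\mathbf 1|_{M_q}^2,$$
decays at rate at least $\gamma/2$ between switches. At a switch, $d^2$ grows by at most $\prod_i\max\{1,M_i^+/M_i^-\}$.

On $[s,t]$, the total variation of $\ln M_i$ is at most $((t-s)/T+1)\ln\rho$, and its net change is at most $\ln\rho$. Its positive variation is therefore at most $((t-s)/(2T)+1)\ln\rho$. Consequently,
$$d(t)\le\rho^{N/2}\exp\!\Big[-\frac\gamma2\Big(1-\frac{T_N}{T}\Big)(t-s)\Big]d(s).$$
Between switches, $\Pi_qz$ follows the unforced model (3). At a switch it jumps by $\Pi_{q^+}(z-\Pi_qz)=O(d)$, and the number of switches per unit time is bounded. Thus (5) is $T$-stable, with constants independent of $\kappa$.

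Choose $H$ such that the propagator of (5) over any interval of length $H$ has norm at most $1/4$. Such an interval contains at most $N(H/T+1)$ switches. By Lemma 1, the propagators of (1) and (5) differ on it by $O(\kappa^{-1/2})$. So (1) is $T$-stable for large $\kappa$, again with uniform constants.

To prove (4), let $r=(I-\Pi_q)(R_q\bar z+B_qu)$, which lies in the range of $S_q$. Let $v=\kappa^{-1/2}S_q^\dagger r$, where $S_q^\dagger$ is the inverse of $S_q$ on its range. Then $w=z-\bar z+v$ satisfies, in the sense of measures,
$$dw=\big[(\sqrt\kappa S_q+R_q)w-R_qv\big]dt+dv.$$
Both $|v|$ and the variation of $v$ on unit intervals are at most $C\kappa^{-1/2}(|\bar z(0)|+\|u\|_*)$. Variation of constants gives (4). ∎

All our lower bounds use one construction, which we call the *relay network*. Fix $0<\varepsilon\le1/4$ and $\nu>0$.

- Bus $0$, the hub, is a CG with inertia $M_0=N/\varepsilon^2$.
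- DEA $j\in\{1,\dots,N\}$ is either *light*, with $m_j=1$, or *heavy*, with $m_j=\rho$. Damping is uniform.
- The DEAs are joined along a path or a cycle, with adjacency matrix $A$, by lines of susceptance $\varepsilon\nu^2$.
- DEA $j$ is tied to the hub by a line of susceptance $\nu^2(1-\varepsilon\deg j)$, where $\deg j$ is its degree in the path or cycle.

Put $X_j=\theta_j-\theta_0$, $m=\operatorname{diag}(m_j)$ and $\Lambda=I-\varepsilon A$. The potential energy is $\frac12\nu^2X^\top\Lambda X$. With no controller and an injection $p$ at the hub,
$$\ddot X+\gamma\dot X=-\nu^2\Big(m^{-1}+\frac{\mathbf 1\mathbf 1^\top}{M_0}\Big)\Lambda X-\frac p{M_0}\mathbf 1.\tag{7}$$
We use the coordinate $\zeta=\nu X+\mathrm i\,m^{1/2}\dot X$, and regard $\mathbb C^N$ as a real Euclidean space.

**Proposition 1.** *Let $p=0$ and $0\le\gamma\le\varepsilon^2\nu$. Suppose that adjacent DEAs $j,k$ have the same inertia, and that all their other DEA neighbors have the opposite inertia. Let $a,b$ be complex numbers of modulus one. There is a duration in $[\pi/(\varepsilon\nu),\,C/(\varepsilon\nu)]$ over which the flow of $\zeta$ equals $\Theta+O(\varepsilon)$ in operator norm, where $\Theta$ is orthogonal and $\Theta(ae_j)=be_k$.*

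*For $k=j$, the same conclusion holds in any mode, with a duration at most $C/\nu$. All constants depend only on $\rho$.*

**Proof.** Let $W=m^{-1/2}$ and $s=\nu t$. Since $|A|\le2$ and $|\mathbf 1\mathbf 1^\top|/M_0=\varepsilon^2$, equation (7) becomes
$$\frac{d\zeta}{ds}=-\mathrm iW\zeta+\frac{\mathrm i\varepsilon}{2}WA(\zeta+\bar\zeta)+O(\varepsilon^2)|\zeta|.$$
As a real operator, $-\mathrm iW$ has eigenvalues in $\{\pm\mathrm i,\pm\mathrm i\rho^{-1/2}\}$. Lemma 1 therefore applies in the time $\varepsilon s$, uniformly in $N$. Averaging removes the term in $\bar\zeta$ and every edge between unequal inertias. If $A_0$ is the adjacency matrix of the remaining edges, the flow for $s=O(1/\varepsilon)$ is
$$\exp\big(-\mathrm iWs+\tfrac{\mathrm i\varepsilon}{2}WA_0s\big)+O(\varepsilon).$$
The pair $\{j,k\}$ is a connected component of $A_0$. With $w=m_j^{-1/2}$, the exponential sends $e_j$ to
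$$e^{-\mathrm iws}\big(\cos(\varepsilon ws/2)\,e_j+\mathrm i\sin(\varepsilon ws/2)\,e_k\big).$$
Let $s_*=\pi/(\varepsilon w)$. Choose $s\in[s_*,s_*+2\pi/w]$ such that $\mathrm iae^{-\mathrm iws}=b$, and take $\Theta=\exp(-\mathrm iWs+\frac{\mathrm i\varepsilon}2WA_0s_*)$. For $k=j$, take $\Theta=e^{-\mathrm iWs}$ with a suitable $s\le2\pi/w$. ∎

A switch of DEA $j$ acts on $\zeta$ by a symmetric map $J_j$. It multiplies $\operatorname{Im}\zeta_j$ by $\sqrt\rho$ for an *up-switch* (light to heavy), and by $1/\sqrt\rho$ for a *down-switch*. Define the direction
$$v_j=-\mathrm ie_j\ \text{ for an up-switch},\qquad v_j=-e_j\ \text{ for a down-switch}.$$
Then $J_jv_j=\sqrt\rho\,v_j$ in the first case and $J_jv_j=v_j$ in the second. In both cases $J_j$ preserves $v_j^\perp$ and has norm at most one there.

On the path, start from alternating inertias. A *sweep* switches DEAs $1,2,\dots,N$ in this order. Just after switch $j<N$, the pair $\{j,j+1\}$ satisfies the hypothesis of Proposition 1. We use the proposition to carry $v_j$ to $v_{j+1}$, and then make the next switch. Up-switches and down-switches alternate, and the final inertias again alternate along the path.

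**Proof of Theorem 1(b).** Take the path with $\nu=1$, and ignore damping at first. Sweep from $1$ to $N$, then from $N$ to $1$. After each sweep, use the case $k=j$ of Proposition 1 to rotate to the direction needed for the next switch.

In this cycle every DEA switches up once and down once. For fixed $N$, the monodromy $\Psi_\varepsilon$ is thus within $O(\varepsilon)$ of a uniformly bounded matrix having the eigenvalue $\rho^{N/2}$. The inequality $T<T_N$ says that $\rho^{N/2}>e^{\gamma T}$. The spectral radius is uniformly continuous on bounded sets, so we can fix $\varepsilon$ such that $e^{-\gamma T}\Psi_\varepsilon$ has spectral radius greater than one. Let $L$ be the Laplacian of this network.

Now restore damping and attach the controller. For uniform damping, (6) is an equality, and polarization gives $\bar R_q=-\frac\gamma2I$ on $Z_0^\perp$. Hence (5) induces on $Z/Z_0$ the undamped flow, accelerated by $\sqrt\kappa$ and multiplied by $e^{-\gamma t/2}$.

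Run the cycle with all durations divided by $\sqrt\kappa$, and insert a wait after each sweep. The function $s\mapsto e^{sS_q}$ is almost periodic. So, for any fixed $\delta>0$, each wait $t$ can be chosen in $[T,T+O(\kappa^{-1/2})]$ with $|e^{\sqrt\kappa tS_q}-I|\le\delta$. The resulting periodic signal lies in $\mathcal S_T$.

The monodromy of (5) is bounded and preserves $Z_0$. On $Z/Z_0$ it equals $e^{-\gamma T}\Psi_\varepsilon+O(\delta)+O(\kappa^{-1/2})$. For small $\delta$ and large $\kappa$, its spectral radius therefore exceeds one by a fixed margin. By Lemma 1, the monodromy of (1) differs from it by $O(\kappa^{-1/2})$. ∎

### 3.2 Networks With Fixed Line Data

The next result shows that long hold times can fail without any increase in the strength of the lines.

**Theorem 2.** *For every $\rho>1$ and $\gamma>0$ there are $\varepsilon,\nu,t_0,\alpha>0$ with the following property. For every odd $N\ge3$, the relay network on a cycle, with no controller, has a periodic signal in $\mathcal S_{Nt_0}$ with a Floquet exponent of real part at least $\alpha$. Along this signal, $M_{\rm eff}$ takes only two values, which differ by $\rho-1$.*

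Thus every hold time is defeated by adding enough identical DEAs, with the hub inertia growing in proportion. The growth rate stays bounded away from zero, while the relative variation of $M_{\rm eff}$ tends to zero.

**Proof.** Set $\nu=\gamma/\varepsilon^2$ and $t_0=\pi/(\varepsilon\nu)$. Let odd-numbered DEAs be light and even-numbered DEAs be heavy. Switch DEA $1$ up, carry $v_1$ to $v_2$, switch DEA $2$ down, and carry $v_2$ to $v_3$. Proposition 1 applies to both transfers. Since $N$ is odd, the resulting configuration is the initial one rotated by two places.

Repeat these two steps indefinitely. Each step lasts between $t_0$ and $Ct_0$, and each DEA switches once every $N$ steps.

Let $\Psi$ be the two-step map followed by the inverse rotation, so that the monodromy is $\Psi^N$. Uniformly in $N$, we have $\Psi=\Psi_0+O(\varepsilon)$, where $\Psi_0v_1=\sqrt\rho\,v_1$ and $\Psi_0$ acts on $v_1^\perp$ with norm at most one. On the circle of center $\sqrt\rho$ and radius $(\sqrt\rho-1)/2$, the resolvent of $\Psi_0$ has norm at most $2/(\sqrt\rho-1)$. For $\varepsilon$ small in terms of $\rho$ alone, $\Psi$ therefore has an eigenvalue inside this circle. Its modulus is at least $(1+\sqrt\rho)/2$, so we can take
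$$\alpha=\frac{1}{2Ct_0}\ln\frac{1+\sqrt\rho}{2}.\qquad∎$$

### 3.3 Arbitrary Networks

We now ask for a hold time that works for all topologies and all line strengths. It is not clear that one exists, since weak lines create modes that decay arbitrarily slowly. We say that a grid has *spread at most $\sigma$* if
$$\sum_i\max_qM_i\le\sigma\min_{i,q}M_i.$$

**Theorem 3.** *Consider grids that satisfy Assumption 1, with uniform damping and no controller.*

*(a) There is an absolute constant $c_0$ such that every such grid with spread at most $\sigma\ge\max\{2,\rho\}$ is $T$-stable whenever*
$$T\ge\gamma^{-1}\sigma^{c_0\sqrt N}\rho^{N/4}.$$

*(b) There is $c=c(\rho)>0$ such that, for all large $N$, some such grid with spread at most $N^6$ is $T$-unstable for*
$$T=c\,\gamma^{-1}N^{-9}\rho^{N/4}.$$

*Consequently, fix $p\ge6$, and let $T^*(N)$ be the infimum of the hold times that make all such grids with spread at most $N^p$ stable. Then*
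$$\lim_{N\to\infty}\frac{\ln T^*(N)}{N}=\frac{\ln\rho}{4}.$$

**Remark 2.** For a fixed system, the sufficient average dwell time of [4] does not depend on the chatter bound. Part (b) shows that an average dwell time valid for all networks must be exponential in the chatter bound. The unstable grid consists of two areas joined by a weak line. Switching makes the angle of one area drift backward, on average, when power is injected into it. The tie line then provides positive feedback.

In both proofs we rescale time so that $\gamma=1$.

**Proof of Theorem 3(b).** We may assume that $N$ is even. Constants depend only on $\rho$. Take the relay network on a path with
$$\varepsilon=N^{-2},\qquad\nu=N^4,\qquad M_0=N^5.$$
Tie the hub, by a line of susceptance $\lambda>0$, to a second CG of inertia $M_0$, labelled $\infty$. The spread is at most $N^6$ for large $N$.

Start with alternating inertias and DEA $1$ heavy. Sweep, wait $T$, switch all DEAs back simultaneously, and wait $T$ again. This signal lies in $\mathcal S_T$. The sweep lasts $O(1/N)$, so the period satisfies $P\le2T+1$.

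*Step 1: Reduction to a drift.* Let $\lambda=0$. The two matrices multiplying $X$ in (7) are symmetric, with eigenvalues between positive constants. All modes of (7) are therefore oscillatory, with frequencies of order $\nu$, and a wait multiplies $|\zeta|$ by at most $Ce^{-T/2}$. The sweep multiplies it by at most $C\rho^{N/4}$, because $N\varepsilon\le1$. The simultaneous switch multiplies it by at most $\sqrt\rho$.

Since $T$ is exponential in $N$, the variables $(X,\dot X,\omega_0,\omega_\infty)$ form an exponentially stable periodic system. The remaining variable $\theta_0-\theta_\infty$ contributes a simple multiplier equal to one.

The tie injects $-\lambda(\theta_0-\theta_\infty)$ at the hub and the opposite power at bus $\infty$. Expanding the Floquet solution to first order in $\lambda$ shows that this multiplier becomes
$$1-\lambda\Delta+O(\lambda^2),\qquad\Delta=\int_0^P(\omega_0-\omega_\infty)\,dt.$$
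Here $\Delta$ is evaluated on the periodic solution of the untied system with injections $+1$ at the hub and $-1$ at bus $\infty$. It suffices to prove $\Delta<0$ and take $\lambda$ small.

*Step 2: A formula for the drift.* Put $M_a=M_0+\operatorname{tr}m$ and $r=m\mathbf 1/M_a$. Write $[r]$ for the jump of $r$ at a switch. The center-of-inertia frequency $\omega_a=\omega_0+r^\top\dot X$ obeys $\dot\omega_a=-\omega_a+1/M_a$ and jumps by $[r]^\top\dot X$. Periodicity gives
$$\int_0^P\omega_a\,dt=\int_0^P\frac{dt}{M_a}+\sum[r]^\top\dot X,\qquad \int_0^Pr^\top\dot X\,dt=-\sum[r]^\top X,$$
where the sums run over the switches in one period. Since $\omega_\infty=-1/M_0$,
$$\Delta\le\frac{2P}{M_0}+\sum[r]^\top(X+\dot X).\tag{8}$$

*Step 3: The sweep.* For $p=1$, the equilibrium of (7) in mode $q$ is $X^q=-\nu^{-2}\Lambda^{-1}r$. Let $\beta=(\rho-1)/M_0$ and
$$\xi=\frac\nu\beta\big(\nu(X-X^q)+\mathrm i\,m^{1/2}\dot X\big).$$
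Between switches, $\xi$ follows the flow of Proposition 1. At switch $j$ of the sweep, $[r]=\pm\beta(e_j+O(\varepsilon))$, with the plus sign for up-switches, that is, for even $j$. The movement of the equilibrium gives
$$\xi^+=J_j\xi\pm e_j+O(\varepsilon).$$
The simultaneous switch adds a vector of norm $O(\sqrt N)$. With the bounds of Step 1, it follows that the periodic solution has $|\xi|\le\varepsilon$ at the end of both waits, for large $N$.

Let $\xi^{(j)}$ be the value just before switch $j$. The recursion gives $|\xi^{(j)}|\le C\rho^{j/4}$. Compare it with the ideal recursion, which starts from zero and omits all $O(\varepsilon)$ terms. The error created at step $l$ is $O(\varepsilon\rho^{l/4})$, and it grows by at most $C\rho^{(j-l)/4}$ up to step $j$. So the two recursions differ by $O(\rho^{j/4}/N)$.

Write the ideal value as $a_jv_j+w_j$, with $w_j\perp v_j$. At a down-switch the added vector is $v_j$, and at an up-switch it is orthogonal to $v_j$. Therefore
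$$a_{j+1}=a_j+1\ \ (j\text{ odd}),\qquad a_{j+1}=\sqrt\rho\,a_j\ \ (j\text{ even}),\qquad|w_j|\le N.$$
In particular, $a_j\ge0$ and $a_N\ge\rho^{(N-2)/4}$.

Since $|X^q|\le C\beta\sqrt N/\nu^2$, switch $j$ contributes
$$\frac{\beta^2}{\nu}\Big(\pm m_j^{-1/2}\operatorname{Im}\xi^{(j)}_j+O(\varepsilon)|\xi^{(j)}|+O(1)\Big)$$
to (8), where $m_j$ is the inertia before the switch. On the ideal values, the first term in parentheses is $-a_j$ at up-switches and $O(N)$ at down-switches. The simultaneous switch contributes $O(\sqrt N)\beta^2/\nu$. Hence
$$\Delta\le\frac{2P}{N^5}+\frac{(\rho-1)^2}{N^{14}}\Big(-\rho^{(N-2)/4}+O(N^2)+O(\rho^{N/4}/N)\Big).$$
This is negative for $T=cN^{-9}\rho^{N/4}$, with $c$ small and $N$ large. ∎

**Proof of Theorem 3(a).** Normalize the smallest inertia to one, and let $N\ge1$ be the actual number of switching buses. Then $N\le n\le\sigma$. We write $a\lesssim b$ for $a\le\sigma^Cb$ with an absolute constant $C$. The norms $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$, $|\cdot|_M$ and $|\cdot|_{M^{-1}}$ are equivalent in this sense. Simultaneous switches are counted separately. Set
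$$K=M^{-1}L,\qquad f=L\theta,\qquad h=|f|+|\omega|+|L^{1/2}\omega|,$$
so that $\dot\omega=-\omega-K\theta$.

Because $L$ is a graph Laplacian, $e^{-tK}$ is a stochastic matrix. Also, $Le^{-tK}=e^{-tK^\top}L$. Hence
$$|e^{-tK}v|_\infty\le|v|_\infty,\qquad|Le^{-tK}v|_1\le|Lv|_1.\tag{9}$$

*Step 1: Bursts.* Consider an interval with $k$ switches and length at most $\tau$, where $\tau\ge1$. Let the subscript $0$ denote initial values. We claim that, throughout the interval,
$$h\lesssim\rho^{k/2}h_0,\qquad|\omega|+|\theta-\theta_0|\lesssim\tau\rho^{k/4}h_0.\tag{10}$$

The quantity $|f|_{M^{-1}}^2+\omega^\top L\omega$ does not increase during flows. It can increase only when an inertia decreases, and then by at most a factor $\rho$. Together with $\dot\omega=-\omega-M^{-1}f$, this gives $h\lesssim\rho^{k_\downarrow/2}h_0$, where $k_\downarrow$ counts the decreases. This proves the first bound, and also the second if $k_\downarrow\le k/2$.

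Otherwise there are at most $k/2$ increases. The quantity $E=|\theta-\theta_0|_L^2+|\omega|_M^2$ satisfies $\dot E\le-|\omega|^2+|f_0|^2$. It jumps upward only at these increases, by at most a factor $\rho$. Thus
$$E+\int|\omega|^2dt\lesssim\tau\rho^{k/2}h_0^2,$$
and the Cauchy–Schwarz inequality completes the proof of (10).

*Step 2: Intervals without switches.* Decompose the initial angle in any way as $\theta_0=\varphi+\delta$, and put $d=|L\varphi|+|\delta|+|\omega_0|$. After a time $g\ge1$ without switches, we claim that
$$|f-Le^{-gK}\varphi|\lesssim d/g+e^{-g/8}h_0,\qquad h\lesssim|f|+e^{-g/8}h_0,\tag{11}$$
$$|\theta|_L^2+g|f|_{M^{-1}}^2\le|\varphi|_L^2+\sigma^C\big(|L\varphi|\,d+d^2/g+ge^{-g/4}h_0^2\big).\tag{12}$$

In an $M$-orthonormal eigenbasis of $K$, each coordinate satisfies $\ddot y+\dot y+\lambda y=0$. For $\lambda>1/8$, the quantity $\lambda|y|+(1+\sqrt\lambda)|\dot y|$ is multiplied by at most $Ce^{-g/8}$. Also $e^{-\lambda g}\le e^{-g/8}\le C/g$. These modes therefore satisfy (11) and (12).

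For $\lambda\le1/8$, the characteristic roots are $-r$ and $-(1-r)$, with $\lambda\le r\le\lambda+2\lambda^2$, and
$$y(g)=\frac{((1-r)y_0+\dot y_0)e^{-rg}-(ry_0+\dot y_0)e^{-(1-r)g}}{1-2r}.$$
Writing $y_0=\varphi_\lambda+\delta_\lambda$, we obtain
$$y(g)=e^{-\lambda g}\varphi_\lambda+O\big(e^{-\lambda g/2}(\lambda|\varphi_\lambda|+|\delta_\lambda|+|\dot y_0|)\big).\tag{13}$$
Multiplying (13) by $\lambda$ gives the first part of (11). The identity $\dot y+ry=e^{-(1-r)g}(\dot y_0+ry_0)$ gives the second part. For (12), square (13), multiply by $\lambda(1+\lambda g)$, and use
$$(1+\lambda g)e^{-2\lambda g}\le1,\qquad(1+\lambda g)e^{-3\lambda g/2}\le C,\qquad\lambda(1+\lambda g)e^{-\lambda g}\le C/g.$$

Fix $\ell_0=\sigma^C$ such that $g^2\rho^Ne^{-g/8}\le1$ for all $g\ge\ell_0$.

*Step 3: A bound independent of the duration.* We claim that, on an interval of any length containing at most $N$ switches,
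$$|\omega|\le Gh_0,\qquad G=\sigma^{C\sqrt N}\rho^{N/4}.\tag{14}$$
It suffices to prove this at the right endpoint. Cut the interval at the switches into at most $N+1$ pieces. Given $\ell\ge\ell_0$, call a piece a *gap* if its length is at least $\ell$. What remains consists of bursts of duration at most $(N+1)\ell$, some of which may be single points.

Consider a burst with $k$ switches, followed by a gap of length $g$. Unprimed values refer to the start of the burst, and primed values to the end of the gap. Apply (11) with $\varphi$ equal to the angle at the start of the burst. By (9) and (10), there is an absolute $C_1$ with
$$|f'|_1\le|f|_1+\sigma^{C_1}\ell\rho^{k/4}h/g,\qquad h'\le\sigma^{C_1}\big(|f'|_1+h/g\big).$$
Thus $F=\max\{|f|_1,\sigma^{-C_1}h\}$ satisfies
$$F'\le\rho^{k/4}\big(1+\sigma^{C_2}\ell/g\big)F,\qquad C_2=2C_1+1.$$

Let $b=\sigma^{C_2+1}$ and $J=\lceil\sqrt N\rceil$. Among the $J$ choices $\ell=\ell_0b^j$ with $0\le j<J$, there is one for which at most $(N+1)/J$ pieces have length in $[\ell,b\ell)$. Fix it. For these pieces, $1+\sigma^{C_2}\ell/g\le b$. For longer gaps, this factor is at most $1+1/\sigma$, and the product of those factors is at most $e^2$. Applying (10) to the final burst, we get
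$$|\omega|\lesssim\ell_0\,b^{\,J+(N+1)/J}\rho^{N/4}h_0.$$
This proves (14). We may take $G\ge\ell_0$.

*Step 4: Contraction.* Let $g\ge G$ and $T>(N+1)g$. Given $s$, let $s'$ be the first time in $[s+g,\infty)$ such that $(s'-g,s')$ contains no switch. Consecutive switches in $[s,s'-g]$ are less than $g$ apart. There are at most $N$ of them, since otherwise one bus would switch twice within a time $Ng<T$. Hence $s'-s\le(N+1)g$.

Let $\varphi$ solve the switched system $\dot\varphi=-K\varphi$, with $\varphi(s)=\theta(s)$. Both $|\varphi|_L$ and $|L\varphi|_1$ are nonincreasing. The error $\chi=\theta+\omega-\varphi$ satisfies
$$\dot\chi=-K\chi+K\omega.$$
In each mode, $\int_0^\infty|Ke^{-tK}|\,dt\lesssim1$, because $K$ has at most $n$ eigenvalues and $\int_0^\infty\lambda e^{-\lambda t}dt\le1$. By (9) and (14), each of the at most $N+1$ pieces of $[s,s'-g]$ increases $|\chi|_\infty$ by $\lesssim Gh(s)$. At time $s'-g$ we therefore have
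$$|\theta-\varphi|+|\omega|\lesssim Gh(s),\qquad|L\varphi|\lesssim h(s),\qquad h\lesssim\rho^{N/2}h(s).$$
Apply (12) and the second part of (11) on $[s'-g,s']$. For an absolute constant $C_3$,
$$|\theta(s')|_L^2+\sigma^{-C_3}g\,h(s')^2\le|\theta(s)|_L^2+\sigma^{C_3}G\,h(s)^2.$$
Choose $g=2\sigma^{2C_3}G$ and put $V=|\theta|_L^2+\sigma^{-C_3}gh^2$. Then
$$V(s')\le V(s)-\tfrac12\sigma^{-C_3}g\,h(s)^2.$$
For a fixed connected grid, $h$ is a norm on the state space. So $V$ contracts by a fixed factor over steps of bounded duration, which gives $T$-stability. Finally, $(N+1)g<\sigma^{c_0\sqrt N}\rho^{N/4}$ for a suitable absolute $c_0$. ∎

### 3.4 Heterogeneous Devices and a Shared Timer

Our last result allows governors, nonuniform damping and an arbitrary spread. Simultaneous switches now count as one switching instant.

**Theorem 4.** *Let Assumption 1 hold, with primary control or no controller. Suppose that $D_i\le\Gamma M_i$ at the switching buses, and put $\mu=27\rho(\Gamma/\gamma)^2$. Let $k\ge1$. Then (1) is exponentially stable, uniformly over all signals in which any $k+1$ consecutive switching instants span at least*
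$$32\,k\,\mu^k/\gamma.$$
*In particular:*

*(a) With a timer in each DEA, the hold time $32N\mu^N/\gamma$ suffices on every network.*

*(b) With one shared timer, the dwell time $32\mu/\gamma$ suffices on every network, for every $N$.*

**Remark 3.** Part (a) and Theorem 3(b) show that the worst-case hold time in this larger class is also exponential in $N$. Part (b) allows any number of DEAs to switch at once. The exponential cost therefore comes from the freedom to switch in quick succession.

**Proof.** We use a timer-dependent Lyapunov function, as in [1, 14]. Let $u=0$ and $a=4/\gamma$, and define
$$
\begin{aligned}
E&=\tfrac12\big(|\theta|_L^2+|\omega|_M^2+|\eta|_\tau^2\big),&
E_1&=\tfrac12\big(|\omega|_L^2+|\dot\omega|_M^2+|\dot\eta|_\tau^2\big),\\
Q&=aE_1+\tfrac12|\omega|_D^2+\tfrac12|\eta|^2,&
U&=Q+\omega^\top M\dot\omega .
\end{aligned}
$$
Since $|\omega^\top M\dot\omega|\le\frac14|\omega|_D^2+\frac a4|\dot\omega|_M^2$, we have $Q/2\le U\le3Q/2$.

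During flows, $\dot E=-|\omega|_D^2-|\eta|^2$. Differentiating (1) and (2) gives
$$\dot U=-a|\dot\omega|_D^2-a|\dot\eta|^2+|\dot\omega|_M^2-|\omega|_L^2-|\dot\eta|_\tau^2\le-2E_1.$$
Thus $V_0=E+aU$ satisfies $\dot V_0\le-2Q\le-U$.

At a switch, $\dot\eta$ is continuous and $M_i^+\dot\omega_i^+=M_i\dot\omega_i-(D_i^+-D_i)\omega_i$. The assumptions give
$$D_i^+\le\frac{\rho\Gamma}{\gamma}D_i,\qquad\frac{(D_i^+-D_i)^2}{M_i^+}\le\frac{\rho\Gamma^2}{\gamma}D_i.$$
It follows that $Q^+\le9\rho(\Gamma/\gamma)^2Q$, and so $U^+\le\mu U$. Also $E^+-E\le\rho Q/\gamma\le a\mu U$. Hence $V_0^+\le V_0+2a\mu U$.

Introduce a timer $\vartheta$, starting at $\vartheta_*=4a\mu^k$. It increases at rate $1/2$ while below $\vartheta_*$, and it jumps to $\vartheta/\mu-2a$ at each switching instant. After $j\le k$ jumps from the value $\vartheta_*$, we have $\vartheta\ge\vartheta_*\mu^{-j}-4a\ge0$.

Any $k+1$ consecutive switching instants span at least $2k\vartheta_*$. Some two consecutive ones among them are thus at least $2\vartheta_*$ apart, which is enough for the timer to return to $\vartheta_*$. By induction, $\vartheta\ge0$ at all times.

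The function $V=V_0+\vartheta U$ does not increase at jumps, and it satisfies $\dot V\le-U/2$ during flows. For a fixed connected grid, $U$ and $V$ are both equivalent to the squared norm of the state. This proves exponential stability. Parts (a) and (b) are the cases $k=N$ and $k=1$. ∎

## 4. Conclusion

We determined how long individual DEAs must hold their modes in a linear, lossless swing network. Under tight coupling, the worst-case threshold for the validity of a stable aggregated model is exactly $N\ln\rho/(2\gamma)$. Over all networks with uniform damping, no controller and polynomial spread, the threshold for stability is $\rho^{N/4+o(N)}$. Under primary control and bounded DEA damping-to-inertia ratios, a shared timer removes the dependence on $N$.

The destabilizing signals are precisely timed and the networks are specially built. They limit what a hold-time rule can guarantee against coordinated switching, and they do not predict the behavior of a typical grid. The exact exponent for nonuniform damping or unrestricted spread remains open, as does the boundary case $T=T_N$.

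## Appendix

**Proof of Lemma 1.** Let $Y=\sum_{\lambda\ne\lambda'}P_\lambda RP_{\lambda'}/(\lambda'-\lambda)$. Then $SY-YS=\bar R-R$, so
$$(S/\varepsilon+R)(I+\varepsilon Y)-(I+\varepsilon Y)(S/\varepsilon+\bar R)=\varepsilon(RY-Y\bar R).$$
Since $S$ is skew-adjoint and $|\bar R|\le|R|$, both flows have norm at most $e^{H|R|}$ on $[0,H]$. Duhamel's formula shows that they differ by $O(\varepsilon)$. The norm of $Y$ is bounded in terms of the stated quantities, and $S$ commutes with $\bar R$. ∎
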